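# Set Containment Characterizations for Convex Set-Valued Maps with Multipliers in Low-Dimensional Faces

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ and $G$ be cone-convex set-valued maps on $\mathbb R^n$. We sharpen the dual characterization, due to Sisarat, Wangkeeree and Lee, of the containment of $A=\{x: G(x)\cap -S\ne\emptyset\}$ in $\{x:F(x)\cap-\operatorname{int}K=\emptyset\}$. The multipliers can be taken in faces of the dual cones whose dimensions, modulo lineality, add up to at most $n+q+r+1$, and this bound is attained. The numbers $q$ and $r$ are ranks of $F$ and $G$ which never exceed the largest affine dimension of a value. We assume that $K$ is solid, that $S$ is solid or lies in a finite-dimensional space, that $A$ meets the interior of the domain of $F$, and that $G$ satisfies a closure condition, which is necessary if the characterization is to hold for every $F$. Applications to weakly efficient solutions are given.

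**Keywords** Set containment · Convex set-valued maps · Farkas lemma · Faces of convex cones · Set-valued optimization

**Mathematics Subject Classification** 54C60 · 52A41 · 90C29 · 90C46

## 1 Introduction

A dual characterization of a set containment certifies, by means of multipliers, that every solution of one system solves another. Mangasarian [1] and Jeyakumar [2] obtained such results for convex and reverse convex inequalities. Sisarat, Wangkeeree and Lee [3] extended them to a $K$-convex map $F:\mathbb R^n\rightrightarrows\mathbb R^p$ and an $S$-convex map $G:\mathbb R^n\rightrightarrows\mathbb R^m$. Their main result [3, Theorem 1] says that, for a nonempty set $A$,
$$A:=\{x: G(x)\cap -S\neq\emptyset\}\subseteq\{x:F(x)\cap-\operatorname{int}K=\emptyset\} \tag{1}$$
holds if and only if some normalized $\lambda\in K^+$ satisfies
$$(0,0)\in \operatorname{epi}(\varphi_{\lambda\circ F})^*+\operatorname{cl}\bigcup_{\mu\in S^+}\operatorname{epi}(\varphi_{\mu\circ G})^*.$$
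Here $\varphi_{\lambda\circ F}(x)$ is the infimum of $\lambda$ over $F(x)$. They assume that $F$ has nonempty values, that all these scalarizations are proper and lower semicontinuous, and that the values of $G$ are compact or have least elements.

Work on vector Farkas lemmas [4–6] and on qualification-free duality [7] addresses the existence and the form of such certificates. We ask how small the certificates can be. Two answers are classical.

- For systems of scalar convex inequalities in $n$ variables, $n+1$ nonzero multipliers suffice; see Bohnenblust, Karlin and Shapley [8] and [9, Sect. 21]. For related reductions of the number of criteria in multiobjective problems, see [10, 11].
- For affine data, Dubins' theorem [12] places a multiplier in a low-dimensional face. For the semidefinite cone this gives the rank bound of Barvinok [13] and Pataki [14].

Both arguments use the linearity of the Lagrangian in the multiplier. For set-valued maps the Lagrangian is only concave in the multiplier, and no bound in terms of $n$ alone exists.

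Our purpose is to find the sharp bound for set-valued maps and general cones. We attach to each map a *rank*. It is zero for single-valued maps and is at most the largest affine dimension of a value. For compact values in $\mathbb R^p$ and a pointed cone, it is the largest topological dimension of the properly efficient frontier of a value.

Let $q$ and $r$ be the ranks of $F$ and $G$, and let "ord" denote the dimension, modulo lineality, of the smallest face of the dual cone containing a multiplier. Theorem 1 shows that $\lambda$ and all the approximating multipliers $\mu$ can be chosen with
$$\operatorname{ord}\lambda\le \dim A+q+1,\qquad \operatorname{ord}\mu\le n+r,\qquad \operatorname{ord}\lambda+\operatorname{ord}\mu\le n+q+r+1 .$$
Each bound is attained. The image spaces may be infinite-dimensional when the cones are solid. Apart from convexity, the hypotheses of [3] on the maps are replaced by two weaker ones: $A$ meets $\operatorname{int}\operatorname{dom}F$, and $G$ satisfies a closure condition. This weakening uses standard convex analysis. The main contribution is the set of bounds, which to our knowledge are new for set-valued maps. They rest on Proposition 1, proved with dimension theory: minimizing a convex–concave function over $d$ variables raises its rank by at most $d$.

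Section 2 contains notation and recalled results. Section 3 develops the calculus of ranks and epigraphs. Section 4 proves the containment characterization and its sharpness. Section 5 treats weakly efficient solutions, and Sect. 6 concludes.

## 2 Notations and Preliminaries

Throughout, $Y$ and $Z$ are real Hausdorff locally convex spaces, and their duals carry the weak\* topologies. The cones $K\subseteq Y$ and $S\subseteq Z$ are closed and convex, with dual cones $K^+$ and $S^+$, and $e\in\operatorname{int}K$ is fixed. We assume that
$$Z=Z_0\times Z_1,\qquad S=S_0\times\{0\},$$
where $S_0$ has an interior point $s_0$ in $Z_0$. Up to isomorphism, this holds whenever $Z$ is finite-dimensional or $\operatorname{int}S\neq\emptyset$. Then $S^+=S_0^+\times Z_1^*$. By the Alaoglu–Bourbaki theorem, the sets
$$\Delta:=\{\lambda\in K^+:\langle\lambda,e\rangle=1\}\quad\text{and}\quad\{\mu_0\in S_0^+:\langle\mu_0,s_0\rangle\le t\},\quad t\in\mathbb R,$$
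are compact.

### 2.1 Sets and Extended Real-Valued Functions

We write $\operatorname{ri}$, $\operatorname{bd}$ and $\dim$ for relative interior, boundary and affine dimension. The indicator and support functions of a set $E$ are $\delta_E$ and $\sigma_E$. For an extended real-valued function $f$, the symbols $\operatorname{epi}f$ and $\operatorname{hyp}f$ denote its epigraph and hypograph, and $\operatorname{dom}f:=\{f<+\infty\}$. Convexity and concavity refer to the epigraph and the hypograph, respectively. On $\mathbb R^n$, the conjugate is $f^*(u):=\sup_x\{\langle u,x\rangle-f(x)\}$.

For a point $\lambda$ of a convex set $\Lambda$, put
$$D_\Lambda(\lambda):=\{v:\lambda\pm\varepsilon v\in\Lambda\text{ for some }\varepsilon>0\}.$$
This is the linear space parallel to the smallest face of $\Lambda$ containing $\lambda$. The *orders* of $\lambda\in K^+$ and $\mu=(\mu_0,\mu_1)\in S^+$ are
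$$\operatorname{ord}\lambda:=\dim D_{K^+}(\lambda),\qquad \operatorname{ord}\mu:=\dim D_{S_0^+}(\mu_0),$$
with values in $\{0,1,\dots,\infty\}$. For $\lambda\in\Delta$ we have $\operatorname{ord}\lambda=\dim D_\Delta(\lambda)+1$. In the nonnegative orthant, the order is the number of nonzero coordinates. In the real positive semidefinite cone, a matrix of rank $\rho$ has order $\rho(\rho+1)/2$.

Let $\mathcal H^s$ denote Hausdorff measure, and let $\operatorname{tdim}$ denote the topological dimension of a separable metric space. We use the following known results.

**Lemma 1** [9, Theorems 7.2, 10.1, 16.4 and 18.6]

(i) *A convex function on $\mathbb R^n$ that takes the value $-\infty$ equals $-\infty$ on the relative interior of its domain. A proper convex function is continuous relative to that set.*

(ii) *If $f_1,f_2$ are proper and convex and $\operatorname{ri}\operatorname{dom}f_1\cap\operatorname{ri}\operatorname{dom}f_2\ne\emptyset$, then $\operatorname{epi}(f_1+f_2)^*=\operatorname{epi}f_1^*+\operatorname{epi}f_2^*$. In particular, this holds if $\operatorname{int}\operatorname{dom}f_1$ meets $\operatorname{dom}f_2$.*

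(iii) *Every extreme point of a closed convex subset of $\mathbb R^N$ is a limit of exposed points.*

**Lemma 2** [15] *Let $P,W$ be nonempty compact convex subsets of Euclidean spaces. If $f:P\times W\to\mathbb R$ is quasiconvex and lower semicontinuous in its first variable, and quasiconcave and upper semicontinuous (usc) in its second, then $\min_P\max_Wf=\max_W\min_Pf$.*

**Lemma 3** [16, 17] *If $h:\mathbb R^N\to\mathbb R$ is convex and $0\le q<N$ is an integer, then $\{y:\dim\partial h(y)\ge N-q\}$ is $\mathcal H^{q+1}$-null.*

**Lemma 4** [18, Chaps. III, IV, VI and VII]

(i) *Topological dimension is monotone under inclusion, and a ball in $\mathbb R^N$ has topological dimension $N$.*

(ii) *If $\mathcal H^{q+1}(E)=0$, then $\operatorname{tdim}E\le q$.*

(iii) *If $\xi:\Omega\to P$ is a continuous map of compact metric spaces whose fibers have topological dimension at most $q$, then $\operatorname{tdim}\Omega\le\operatorname{tdim}P+q$.*

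### 2.2 Set-Valued Maps

For $F:\mathbb R^n\rightrightarrows Y$, let $\operatorname{dom}F:=\{x:F(x)\ne\emptyset\}$ and $F(E):=\bigcup_{x\in E}F(x)$. The map $F$ is *$K$-convex* if
$$tF(x_1)+(1-t)F(x_2)\subseteq F(tx_1+(1-t)x_2)+K$$
for all $x_1,x_2\in\operatorname{dom}F$ and $t\in[0,1]$. For $\lambda\in K^+$, put
$$\varphi_{\lambda\circ F}(x):=\inf\{\langle\lambda,y\rangle:y\in F(x)\}.$$
If $F$ is $K$-convex, this is a convex, possibly improper, function with domain $\operatorname{dom}F$. For fixed $x\in\operatorname{dom}F$, it is concave and usc in $\lambda$.

**Definition 1** Let $\Lambda$ be a convex set and let $\psi:\Lambda\to[-\infty,+\infty[$ be concave. If $\psi(\lambda)$ is finite, let $L_\psi(\lambda)$ be the set of all $v$ such that, for some $\varepsilon>0$,
$$\lambda\pm\varepsilon v\in\Lambda\quad\text{and}\quad\psi(\lambda+\varepsilon v)+\psi(\lambda-\varepsilon v)=2\psi(\lambda).$$
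The *rank* of $\psi$ is
$$\operatorname{rk}\psi:=\sup\{\dim (D_\Lambda(\lambda)/L_\psi(\lambda)):\psi(\lambda)>-\infty\},$$
with $\operatorname{rk}\psi:=0$ if $\psi\equiv-\infty$.

The set $L_\psi(\lambda)$ is a linear subspace of $D_\Lambda(\lambda)$, being the projection of $D_{\operatorname{hyp}\psi}(\lambda,\psi(\lambda))$. It consists of the directions along which $\psi$ is affine near $\lambda$.

Adding a real affine function does not change the rank. Restriction to a convex set $\Lambda'\subseteq\Lambda$ does not increase it, because $L_{\psi|\Lambda'}(\lambda)=L_\psi(\lambda)\cap D_{\Lambda'}(\lambda)$. Taking products of subspaces gives
$$\operatorname{rk}\big[(\lambda,\mu)\mapsto\psi_1(\lambda)+\psi_2(\mu)\big]\le\operatorname{rk}\psi_1+\operatorname{rk}\psi_2. \tag{2}$$

**Definition 2** For a nonempty set $B\subseteq Y$, let $\operatorname{rk}_KB$ be the rank of $s_B(\lambda):=\inf_{y\in B}\langle\lambda,y\rangle$ on $K^+$. The *rank* of $F$ is
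$$\operatorname{rk}_KF:=\sup_{x\in\operatorname{dom}F}\operatorname{rk}_KF(x).$$
The same notation applies to any other closed convex cone, in particular to $G:\mathbb R^n\rightrightarrows Z$ and $S$.

**Example 1** Suppose that $B\subseteq b+T$ for a subspace $T$ of dimension $q$. Then $L_{s_B}(\lambda)\supseteq D_{K^+}(\lambda)\cap T^\perp$, so $\operatorname{rk}_KB\le q$. If $B$ has a least element $b$, that is, $b\in B\subseteq b+K$, then $s_B$ is linear and $\operatorname{rk}_KB=0$. Hence single-valued maps have rank zero, and so do maps satisfying condition (A1) of [3].

## 3 Rank and Epigraphical Calculus for Set-Valued Maps

We start with three lemmas on concave functions. The first says that a function of small rank has few supergradients.

**Lemma 5** *Let $W\subseteq\mathbb R^N$ be a closed ball, and let $f:W\to[-\infty,+\infty[$ be usc and concave with $\operatorname{rk}f\le q<\infty$. Let $\Sigma(f)$ be the set of $y\in\mathbb R^N$ for which $f-\langle y,\cdot\rangle$ attains a finite maximum at an interior point of $W$. Then $\mathcal H^{q+1}(\Sigma(f))=0$.*

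*Proof* We may assume that $q<N$ and $f\not\equiv-\infty$. The function $h(y):=\max_W(f-\langle y,\cdot\rangle)$ is finite and convex, and $-\nu\in\partial h(y)$ for every maximizer $\nu$.

If some maximizer $\nu$ is interior, then $\dim L_f(\nu)\ge N-q$. Along each direction of $L_f(\nu)$, the function $f-\langle y,\cdot\rangle$ is affine near $\nu$ and maximal at $\nu$, hence constant near $\nu$. Thus $\dim\partial h(y)\ge N-q$, and Lemma 3 applies. □

In the next two lemmas, $W$ is the closed unit ball of $\mathbb R^N$. We say that a usc function $f:W\to[-\infty,+\infty[$ has an *interior peak* if there are $\hat y\in\mathbb R^N$ and $\nu_0\in W$ such that
$$f(\nu_0)-\langle \hat y,\nu_0\rangle>\max_{\nu\in\operatorname{bd}W}\{f(\nu)-\langle \hat y,\nu\rangle\}. \tag{3}$$

**Lemma 6** *Let $\Lambda$ be a convex subset of a Hausdorff locally convex space, and let $\psi:\Lambda\to[-\infty,+\infty[$ be usc and concave with $\operatorname{rk}\psi\ge N\ge1$. Then there is an injective affine map $\iota:W\to\Lambda$ such that $\psi\circ\iota$ has an interior peak.*

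*Proof* Choose $\bar\lambda$ with $\psi(\bar\lambda)$ finite and vectors $v_1,\dots,v_N\in D_\Lambda(\bar\lambda)$ that are linearly independent modulo $L_\psi(\bar\lambda)$. After scaling these vectors, $\iota(\nu):=\bar\lambda+\sum_i\nu_iv_i$ maps $W$ into $\Lambda$. The function $f:=\psi\circ\iota$ has a closed convex hypograph.

If both points $(0,f(0))\pm(\nu,t)$ lie in $\operatorname{hyp}f$, concavity gives $f(\nu)+f(-\nu)=2f(0)$. This forces $\nu=0$, and then $t=0$. So $(0,f(0))$ is an extreme point of $\operatorname{hyp}f$.

By Lemma 1(iii), $\operatorname{hyp}f$ has an exposed point $(\nu_0,t_0)$ with $\nu_0\in\operatorname{int}W$. The hypograph contains the downward ray from this point, so the exposing functional has a positive last coefficient. Normalize it to $(\nu,t)\mapsto t-\langle\hat y,\nu\rangle$. Then $\nu_0$ is the only maximizer of $f-\langle\hat y,\cdot\rangle$, and upper semicontinuity yields (3). □

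**Lemma 7** *Let $X\subseteq\mathbb R^n$ be convex, and let $P\subseteq\operatorname{ri}X$ be nonempty, compact and convex. Let $\Phi:X\times W\to[-\infty,+\infty[$ be convex in its first variable, and concave and usc in its second. Suppose that $f:=\inf_{x\in P}\Phi(x,\cdot)$ has an interior peak.*

*Then there are $\delta>0$ and a closed ball $\Omega\subseteq\mathbb R^N$ with the following property. For every continuous strictly convex $c:P\to[-\delta,\delta]$, there is a continuous map $\xi:\Omega\to P$ such that, for each $y\in\Omega$, the function*
$$\Phi_y(x,\nu):=\Phi(x,\nu)+c(x)-\langle y,\nu\rangle$$
*has a saddle point $(\xi(y),\nu(y))$ on $P\times W$ with finite value and with $\nu(y)\in\operatorname{int}W$.*

*Proof* Choose $\delta>0$ such that the two sides of (3) differ by more than $4\delta$. Let $\Omega$ be the closed ball of radius $\delta$ about $\hat y$. For $y\in\Omega$, the usc function $\theta_y:=\inf_{x\in P}\Phi_y(x,\cdot)$ lies between $f-\langle\hat y,\cdot\rangle-2\delta$ and $f-\langle\hat y,\cdot\rangle+2\delta$. It therefore attains a finite maximum at some $\nu(y)\in\operatorname{int}W$.

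The function $\Phi(\cdot,\nu_0)$ is finite on $P$, hence on $X$ by Lemma 1(i). Consequently,
$$h(x,y):=\max_{\nu\in W}\{\Phi(x,\nu)-\langle y,\nu\rangle\}$$
is finite and jointly convex on $X\times\mathbb R^N$, and so it is continuous on $P\times\mathbb R^N$. Let $\xi(y)$ be the unique minimizer of $h(\cdot,y)+c$ on $P$. Compactness and uniqueness imply that $\xi$ is continuous.

By Lemma 1(i), each $\Phi(\cdot,\nu)$ is either finite and continuous on $P$ or identically $-\infty$ there. Thus Lemma 2 applies to $\exp\Phi_y$, with $\exp(-\infty):=0$. It gives
$$\max_{\nu\in W}\Phi_y(\xi(y),\nu)=\min_{x\in P}\Phi_y(x,\nu(y)),$$
which is the saddle point property. □

We can now prove the key estimate.

**Proposition 1** *Let $X\subseteq\mathbb R^n$ be nonempty and convex, and let $\Lambda$ be a convex subset of a Hausdorff locally convex space. Let $\Phi:X\times\Lambda\to[-\infty,+\infty[$ be convex in its first variable, and concave and usc in its second. If $\operatorname{rk}\Phi(x,\cdot)\le q$ for all $x\in X$, then*
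$$\operatorname{rk}\Big(\inf_{x\in X}\Phi(x,\cdot)\Big)\le\dim X+q.$$

*Proof* The infimum is usc and concave. Suppose that $q<\infty$ and that its rank is at least $N:=\dim X+q+1$. After composing with the map from Lemma 6, we may assume that $\Lambda=W$ and that $f:=\inf_{x\in X}\Phi(x,\cdot)$ satisfies (3). Choose a real number $t$ strictly between the two sides of (3).

By convexity in $x$, the infimum over $X$ equals the infimum over $\operatorname{ri}X$. Hence the relatively open sets
$$\{\nu\in\operatorname{bd}W:\Phi(x,\nu)-\langle\hat y,\nu\rangle<t\},\qquad x\in\operatorname{ri}X,$$
cover $\operatorname{bd}W$. Take a finite subcover, and let $P\subseteq\operatorname{ri}X$ be the convex hull of the corresponding points $x$. Since $\inf_{x\in P}\Phi(x,\nu_0)\ge f(\nu_0)$, the function $\inf_{x\in P}\Phi(x,\cdot)$ also has an interior peak.

Apply Lemma 7 with $c(x):=\varepsilon\|x\|^2$ for a small $\varepsilon>0$. The saddle point property shows that the continuous map $\xi:\Omega\to P$ satisfies
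$$\xi^{-1}(x)\subseteq\Sigma(\Phi(x,\cdot))\qquad\text{for all }x\in P.$$
By Lemmas 5 and 4(ii), every fiber of $\xi$ has topological dimension at most $q$. Lemma 4(i) and (iii) now give
$$N=\operatorname{tdim}\Omega\le\operatorname{tdim}P+q\le\dim X+q,$$
a contradiction. □

The same construction identifies the rank geometrically. For $B\subseteq\mathbb R^p$ and a pointed closed convex cone $Q\subseteq\mathbb R^p$, let $\operatorname{Pos}(B,Q)$ be the set of points at which some $\lambda\in\operatorname{int}Q^+$ attains its minimum over $B$. This is the properly efficient frontier of $B$ in the sense of linear scalarization.

**Proposition 2** *Let $Q\subseteq\mathbb R^p$ be a pointed closed convex cone, and let $B$ be nonempty and compact with $B+Q$ convex. Then $\operatorname{rk}_QB=\operatorname{tdim}\operatorname{Pos}(B,Q)$.*

*Proof* Put $N:=\operatorname{rk}_QB\le p$. Cover $\operatorname{int}Q^+$ by the interiors of countably many closed balls $W_j\subseteq Q^+$. If $b\in B$ minimizes $\lambda\in\operatorname{int}W_j$, then $s_B-\langle\cdot,b\rangle$ attains its maximum $0$ at $\lambda$. Thus $\operatorname{Pos}(B,Q)\subseteq\bigcup_j\Sigma(s_B|_{W_j})$. Lemmas 5 and 4(ii) give $\operatorname{tdim}\operatorname{Pos}(B,Q)\le N$.

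For the reverse inequality we may assume $N\ge1$, since $\operatorname{Pos}(B,Q)\neq\emptyset$. Take $\iota(\nu)=\bar\lambda+\sum_i\nu_iv_i$ from Lemma 6 for $s_B$. Apply Lemma 7 with
$$X:=\mathbb R^p,\quad P:=\operatorname{conv}B,\quad\Phi(b,\nu):=\langle\iota(\nu),b\rangle,\quad c(b):=\varepsilon(\langle\lambda_1,b\rangle+\eta\|b\|^2).$$
Here $\lambda_1\in\operatorname{int}Q^+$, the number $\eta>0$ is so small that $\lambda_1+2\eta P\subseteq\operatorname{int}Q^+$, and $\varepsilon>0$ is so small that $|c|\le\delta$ on $P$.

The affine function $\Phi_y(\xi(y),\cdot)$ has an interior maximizer, so $\langle v_i,\xi(y)\rangle=y_i$ for all $i$. Hence $\xi$ is injective. Moreover, by first-order optimality, $\xi(y)$ minimizes over $P$ the linear functional
$$\iota(\nu(y))+\nabla c(\xi(y))\in\operatorname{int}Q^+.$$
This functional is positive on $Q\setminus\{0\}$, and $P\subseteq B+Q$. It follows that $\xi(y)\in B$, and so $\xi(y)\in\operatorname{Pos}(B,Q)$. Therefore $\operatorname{Pos}(B,Q)$ contains a homeomorphic copy of the $N$-dimensional ball $\Omega$. □

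**Example 2** Let $K:=\mathbb R^p_+$, let $h_1,\dots,h_p:\mathbb R\to\mathbb R$ be convex, and put
$$F(x):=\big\{\big(h_i(x)+i^2x^2+t_1+t_2\sin(ix)\big)_{i=1}^p:\ t_1^2+t_2^2\le1\big\}.$$
This parametrization is not jointly convex in $(x,t)$. For $\lambda\geq0$ with $\sum_i\lambda_i=1$, and $g(x):=\sum_i\lambda_i\sin(ix)$, we have
$$\varphi_{\lambda\circ F}(x)=\sum_i\lambda_i(h_i(x)+i^2x^2)-\sqrt{1+g(x)^2}.$$
This function is convex, since $(\sqrt{1+g^2})''\le|g''|+(g')^2\le2\sum_i\lambda_ii^2$. The values of $F$ are compact and convex, so separation shows that $F$ is $K$-convex.

For fixed $x$, the function $s_{F(x)}$ is a linear function minus $\|M\lambda\|$, where $M:\mathbb R^p\to\mathbb R^2$ is linear and does not vanish on $K^+\setminus\{0\}$. Near $\lambda\ne0$, it is affine along the directions in $D_{K^+}(\lambda)\cap M^{-1}(\mathbb RM\lambda)$. Hence $\operatorname{rk}_KF\le1$ for every $p$.

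The next lemma converts a rank bound into a bound on faces. Its extreme point argument is the familiar one from [12, 14].

**Lemma 8** *Let $\Lambda$ be a convex subset of a Hausdorff locally convex space that carries a continuous affine function $\pi\ge0$ with compact sublevel sets. Let $\psi$ be usc, concave and bounded above on $\Lambda$. If $\psi(\omega)\ge t$ for some $\omega\in\Lambda$ and $t\in\mathbb R$, then some $\omega'\in\Lambda$ satisfies $\psi(\omega')\ge t$ and $\dim D_\Lambda(\omega')\le\operatorname{rk}\psi$.*

*Proof* Suppose that a concave function $\chi$ on $\Lambda$ has a finite maximum and that $\omega'$ is an extreme point of its set of maximizers. Then $L_\chi(\omega')=\{0\}$, so $\dim D_\Lambda(\omega')\le\operatorname{rk}\chi$.

If $\sup\psi>t$, choose $\varepsilon>0$ such that $\chi:=\psi-\varepsilon\pi$ exceeds $t$ somewhere. The superlevel sets of $\chi$ are compact, so its maximizers form a nonempty compact convex set. By the Krein–Milman theorem this set has an extreme point $\omega'$. It has the required properties, because $\psi\ge\chi$ and $\operatorname{rk}\chi=\operatorname{rk}\psi$.

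If $\sup\psi=t$, the set of maximizers of $\psi$ is nonempty, convex and closed in $\Lambda$. The minimizers of $\pi$ on this set form a nonempty compact face of it. Take an extreme point $\omega'$ of that face and put $\chi:=\psi$. □

Lemma 8 applies to compact convex sets, with $\pi=0$. It also applies to $S_0^+$ and to its products with compact convex sets, with $\pi=\langle\mu_0,s_0\rangle$.

We turn to the constraints. Let $G:\mathbb R^n\rightrightarrows Z$ be $S$-convex. Then $\Gamma:=\{(x,z):z\in G(x)+S\}$ is convex, and so is $A=\{x:(x,0)\in\Gamma\}$. Put $\widehat A:=\{x:(x,0)\in\operatorname{cl}\Gamma\}$. We say that *Assumption (R)* holds if
$$\operatorname{cl}A=\widehat A. \tag{R}$$
For $k\in\{0,1,\dots,\infty\}$, define
$$C_k(G,S):=\bigcup\{\operatorname{epi}(\varphi_{\mu\circ G})^*:\mu\in S^+,\ \operatorname{ord}\mu\le k\}.$$
The characteristic cone of [3] is $C(G,S):=C_\infty(G,S)$.

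**Proposition 3** *Let $G$ be $S$-convex, let $A\ne\emptyset$, and put $r:=\operatorname{rk}_SG$. Then:*

(i) *$C(G,S)=C_{n+r}(G,S)$.*

(ii) *$\operatorname{cl}C(G,S)=\operatorname{epi}\sigma_{\widehat A}$. In particular, $\operatorname{cl}C(G,S)=\operatorname{epi}\sigma_A$ if and only if (R) holds.*

*Proof* Fix $x_0\in A$.

(i) Let $(u,\alpha)\in\operatorname{epi}(\varphi_{\bar\mu\circ G})^*$, where $\bar\mu=(\bar\mu_0,\bar\mu_1)\in S^+$. On $S_0^+$, define
$$\psi(\mu_0):=\inf_{x\in\operatorname{dom}G}\{\varphi_{(\mu_0,\bar\mu_1)\circ G}(x)-\langle u,x\rangle\}.$$
Then $\psi\le-\langle u,x_0\rangle$ and $\psi(\bar\mu_0)\ge-\alpha$. Proposition 1 gives $\operatorname{rk}\psi\le n+r$. Now apply Lemma 8 with $t=-\alpha$.

(ii) A pair $(u,\alpha)$ belongs to $C(G,S)$ exactly when some $\mu\in Z^*$ satisfies $\langle u,x\rangle-\langle\mu,z\rangle\le\alpha$ on $\Gamma$. Indeed, any such $\mu$ lies in $S^+$, because $\Gamma$ is nonempty and stable under addition of $\{0\}\times S$. Thus $C(G,S)$ is a convex cone containing $(0,1)$. Strict separation from $\operatorname{cl}\Gamma$ gives
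$$\widehat A=\{x:\langle u,x\rangle\le\alpha\ \text{ for all }(u,\alpha)\in C(G,S)\}. \tag{4}$$
In particular, $\operatorname{cl}C(G,S)\subseteq\operatorname{epi}\sigma_{\widehat A}$.

Let $(u,\alpha)\notin\operatorname{cl}C(G,S)$. There is a pair $(x,t)$ with $\langle u,x\rangle>t\alpha$ and $\langle v,x\rangle\le t\beta$ for all $(v,\beta)\in C(G,S)$. Necessarily $t\ge0$. If $t>0$, then $x/t\in\widehat A$ by (4). If $t=0$, then $x_0+\mathbb R_+x\subseteq\widehat A$. In both cases $\sigma_{\widehat A}(u)>\alpha$.

The last assertion follows because a closed convex set is determined by its support function. □

**Remark** The hypotheses of [3] imply (R). There $Z=\mathbb R^m$, every $\varphi_{\mu\circ G}$ is lower semicontinuous, and each nonempty $G(x)$ is compact or has a least element, so that $G(x)+S$ is closed. If $\Gamma\ni(x_j,z_j)\to(x,0)$, then $\varphi_{\mu\circ G}(x)\le\lim_j\langle\mu,z_j\rangle=0$ for all $\mu\in S^+$. Separation gives $0\in G(x)+S$, and hence $\widehat A=A$.

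The converse fails. The map in [3, Example 2] violates those hypotheses, but it has $A=\,]0,+\infty[$ and $\widehat A=[0,+\infty[$.

## 4 Dual Characterizations of Set Containments

We first bound the order of the objective multiplier. This needs no regularity assumption.

**Proposition 4** *Let $F$ be $K$-convex with rank $q$, and let $A\subseteq\mathbb R^n$ be any convex set meeting $\operatorname{dom}F$. Then $F(A)\cap-\operatorname{int}K=\emptyset$ if and only if some $\lambda\in\Delta$ with $\operatorname{ord}\lambda\le\dim A+q+1$ satisfies $\varphi_{\lambda\circ F}\ge0$ on $A$.*

*Proof* Sufficiency holds because every $\lambda\in\Delta$ is positive on $\operatorname{int}K$.

Conversely, the nonempty convex set $F(A)+K$ misses $-\operatorname{int}K$. Separation gives a nonzero element of $K^+$ that is nonnegative on $F(A)$, and we normalize it to lie in $\Delta$. Thus
$$\psi(\lambda):=\inf_{x\in A\cap\operatorname{dom}F}\varphi_{\lambda\circ F}(x)$$
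is nonnegative at some point of $\Delta$. It is usc, concave and bounded above on this compact set. Proposition 1 gives $\operatorname{rk}\psi\le\dim A+q$. By Lemma 8, some $\lambda\in\Delta$ satisfies $\psi(\lambda)\ge0$ and $\dim D_\Delta(\lambda)\le\dim A+q$. □

Using Propositions 3 and 4 separately would count the decision variables twice. The main theorem counts them once. It does so with a fixed $\lambda$, although the multipliers $\mu$ need not converge.

**Theorem 1** *Let $G:\mathbb R^n\rightrightarrows Z$ be $S$-convex and satisfy (R). Let $F:\mathbb R^n\rightrightarrows Y$ be $K$-convex with $A\cap\operatorname{int}\operatorname{dom}F\ne\emptyset$. Put $q:=\operatorname{rk}_KF$ and $r:=\operatorname{rk}_SG$, where infinite values are allowed. Then the following statements are equivalent:*

(i) *$\{x:G(x)\cap-S\ne\emptyset\}\subseteq\{x:F(x)\cap-\operatorname{int}K=\emptyset\}$;*

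(ii) *There exist $\lambda\in\Delta$ and $k\in\{0,1,\dots,\infty\}$ such that*
$$\operatorname{ord}\lambda\le\dim A+q+1,\qquad k\le n+r,\qquad\operatorname{ord}\lambda+k\le n+q+r+1, \tag{5}$$
*and*
$$(0,0)\in\operatorname{epi}(\varphi_{\lambda\circ F})^*+\operatorname{cl}C_k(G,S). \tag{6}$$

*If $C(G,S)$ is closed, the equivalence also holds with the closure omitted from (6).*

*Proof* Fix $x_0\in A\cap\operatorname{int}\operatorname{dom}F$, and put $\mathcal M:=\{\lambda\in\Delta:\varphi_{\lambda\circ F}\ge0\text{ on }A\}$. We claim that, for $\lambda\in\Delta$,
$$\lambda\in\mathcal M\iff(0,0)\in\operatorname{epi}(\varphi_{\lambda\circ F})^*+\operatorname{cl}C(G,S). \tag{7}$$
By Proposition 3(ii), $\operatorname{cl}C(G,S)=\operatorname{epi}\sigma_A$. If $\lambda\in\mathcal M$, then $\varphi_{\lambda\circ F}(x_0)$ is finite, so $\varphi_{\lambda\circ F}$ is proper. Since $(0,0)\in\operatorname{epi}(\varphi_{\lambda\circ F}+\delta_A)^*$, Lemma 1(ii) gives the right side of (7). Conversely, if $(u,\alpha)\in\operatorname{epi}\sigma_A$ and $-(u,\alpha)\in\operatorname{epi}(\varphi_{\lambda\circ F})^*$, then $\varphi_{\lambda\circ F}(x)\ge\alpha-\langle u,x\rangle\ge0$ on $A$. This proves (7).

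[(ii)⇒(i)] By (7), $\lambda\in\mathcal M$. Proposition 4 then gives (i).

[(i)⇒(ii)] By Proposition 4, $\mathcal M\neq\emptyset$. Choose $\bar\lambda\in\mathcal M$ of least order $a$, so that $a\le\dim A+q+1$. If $q$ or $r$ is infinite, then $\bar\lambda$ and $k:=n+r$ satisfy (ii), by (7) and Proposition 3(i). Assume from now on that both ranks are finite.

*Step 1: restriction to a minimal face.* Put $V:=D_{K^+}(\bar\lambda)$ and $E:=\Delta\cap V$. The set $E$ is compact and convex, of dimension $a-1$.

If $\lambda\in E$, then $\bar\lambda-\varepsilon\lambda\in K^+$ for some $\varepsilon>0$. So $\lambda\pm\eta v\in K^+$ implies $\bar\lambda\pm\varepsilon\eta v\in K^+$, which shows that $D_{K^+}(\lambda)\subseteq V$. Consequently,
$$\operatorname{ord}\lambda=\dim D_E(\lambda)+1\le a\qquad\text{for all }\lambda\in E, \tag{8}$$
and $\operatorname{ord}\lambda=a$ exactly when $\lambda\in\operatorname{ri}E$. The minimality of $a$ therefore gives
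$$\mathcal M\cap E\subseteq\operatorname{ri}E. \tag{9}$$

*Step 2: reduction of approximate certificates.* By (7), there is $(\bar u,\bar\alpha)\in\operatorname{cl}C(G,S)$ with $-(\bar u,\bar\alpha)\in\operatorname{epi}(\varphi_{\bar\lambda\circ F})^*$. Choose $\bar\mu^j=(\bar\mu^j_0,\bar\mu^j_1)\in S^+$ and $(v_j,\beta_j)\to(0,0)$ such that
$$(\bar u+v_j,\bar\alpha+\beta_j)\in\operatorname{epi}(\varphi_{\bar\mu^j\circ G})^*.$$
Put $X:=\operatorname{dom}F\cap\operatorname{dom}G$, and define on $E\times S_0^+$
$$\psi_j(\lambda,\mu_0):=\inf_{x\in X}\big\{\varphi_{\lambda\circ F}(x)+\varphi_{(\mu_0,\bar\mu_1^j)\circ G}(x)-\langle v_j,x\rangle\big\}.$$
This function is usc and concave, and $\psi_j(\bar\lambda,\bar\mu^j_0)\ge-\beta_j$. For any $y_0\in F(x_0)$, it is bounded above by $\max_{\lambda\in E}\langle\lambda,y_0\rangle-\langle v_j,x_0\rangle$. By (2) and Proposition 1, its rank is at most $n+q+r$.

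Lemma 8 and (8) now provide $\lambda^j\in E$ and $\mu^j\in S^+$ such that
$$\operatorname{ord}\lambda^j+\operatorname{ord}\mu^j\le n+q+r+1 \tag{10}$$
and
$$\varphi_{\lambda^j\circ F}(x)+\varphi_{\mu^j\circ G}(x)\ge\langle v_j,x\rangle-\beta_j\qquad\text{for all }x\in X.$$
In particular, both summands are finite on $X$. The open set $\operatorname{int}\operatorname{dom}F$ meets $\operatorname{dom}G$, and hence meets $\operatorname{ri}\operatorname{dom}G$. By Lemma 1(i), both summands are proper. Lemma 1(ii) then gives
$$(v_j,\beta_j)=(w_j,\gamma_j)+(u_j,\alpha_j),$$
with $(w_j,\gamma_j)\in\operatorname{epi}(\varphi_{\lambda^j\circ F})^*$ and $(u_j,\alpha_j)\in\operatorname{epi}(\varphi_{\mu^j\circ G})^*$.

*Step 3: boundedness.* Since $x_0\in A$, we have $\langle u_j,x_0\rangle\le\alpha_j$. Hence
$$-\langle\lambda^j,y_0\rangle\le\gamma_j-\langle w_j,x_0\rangle\le\beta_j-\langle v_j,x_0\rangle,$$
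and the middle term is bounded.

Let $b_1,\dots,b_n$ be the standard basis of $\mathbb R^n$. Choose $\rho>0$ with $x_0\pm\rho b_i\in\operatorname{dom}F$ for all $i$, and choose $y_i^\pm\in F(x_0\pm\rho b_i)$. Then
$$\pm\rho\langle w_j,b_i\rangle\le\langle\lambda^j,y_i^\pm\rangle+\gamma_j-\langle w_j,x_0\rangle.$$
Since $E$ is compact, the sequence $(w_j)$ is bounded, and so is $(\gamma_j)$.

*Step 4: passage to the limit.* The set $E$ is finite-dimensional, so along a subsequence $\lambda^j\to\lambda\in E$ and $(w_j,\gamma_j)\to(w,\gamma)$. For every $x$ and $y\in F(x)$, the inequality $\langle w_j,x\rangle-\langle\lambda^j,y\rangle\le\gamma_j$ passes to the limit. Thus $(w,\gamma)\in\operatorname{epi}(\varphi_{\lambda\circ F})^*$. Also $(u_j,\alpha_j)\to-(w,\gamma)$, so (7) gives $\lambda\in\mathcal M$.

By (9), $\lambda\in\operatorname{ri}E$. Hence $\lambda^j\in\operatorname{ri}E$ for all large $j$, and then $\operatorname{ord}\lambda^j=\operatorname{ord}\lambda=a$. By (10) and Proposition 3(i), we have $(u_j,\alpha_j)\in C_k(G,S)$ for all large $j$, where
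$$k:=\min\{n+r,\ n+q+r+1-a\}.$$
This proves (5) and (6).

Finally, suppose that $C(G,S)$ is closed. In Step 2 we may then take $(v_j,\beta_j)=(0,0)$ and make every choice independent of $j$. All the sequences are constant, and so $-(w,\gamma)\in C_k(G,S)$. □

**Remark** Theorem 1 contains [3, Theorem 1], by the remark after Proposition 3. The condition $A\ne\emptyset$ is used in the proof in [3] and cannot be dropped. For $G\equiv\{1\}$, $F(x)=\{x\}$ and $K=S=\mathbb R_+$, the containment is vacuous but no certificate exists.

The regularity assumptions on $G$ in Theorem 1 cannot be weakened.

**Corollary 1** *Let $G$ be $S$-convex with $A\ne\emptyset$. The equivalence in Theorem 1 holds for all $(Y,K,e,F)$ admitted there if and only if (R) holds. It holds for all such data with the closure omitted if and only if (R) holds and $C(G,S)$ is closed.*

*Proof* Sufficiency is Theorem 1. For necessity we use affine objectives, as in [3, Corollary 1]. Given $(u,\alpha)\in\operatorname{epi}\sigma_A$, take $K:=\mathbb R_+$, $e:=1$ and $F(x):=\{\alpha-\langle u,x\rangle\}$. Then (1) holds, $\Delta=\{1\}$, and
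$$\operatorname{epi}(\varphi_{1\circ F})^*=\{-u\}\times[-\alpha,+\infty[.$$
Thus (6) implies $(u,\alpha)\in\operatorname{cl}C(G,S)$. Without the closure, it implies $(u,\alpha)\in C(G,S)$. Since $\operatorname{cl}C(G,S)\subseteq\operatorname{epi}\sigma_A$ always holds, Proposition 3(ii) completes the proof. □

We next show that each bound in (5) is attained. Part (i) below says more: for any $K\subseteq\mathbb R^p$, no normalized multiplier in an exposed face of the allowed dimension can be dispensed with.

**Theorem 2** *Let $n\ge1$ and $q,r\ge0$ be integers.*

(i) *Let $Y=\mathbb R^p$, let $E$ be an exposed face of $K^+$ with $\dim E\le n+q+1$, and let $\bar\lambda\in E\cap\Delta$. There is a $K$-convex map $F$ with $\operatorname{rk}_KF\le q$ such that, for $G\equiv\{0\}$, the containment (1) holds and (6) forces $\lambda=\bar\lambda$ for $\lambda\in\Delta$.*

(ii) *Let $a\ge q+1$ and $b\ge r+1$ be integers with $a+b=n+q+r+1$, and let $K=\mathbb R^a_+$ and $S=\mathbb R^b_+$. There are cone-convex maps $F,G$ of ranks at most $q,r$ such that $A\neq\emptyset$, the containment (1) holds, and (6) forces $\operatorname{ord}\lambda=a$ and $k\ge b$ for $\lambda\in\Delta$.*

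*In both cases each map is the sum of an affine map and a fixed polytope, so all hypotheses of Theorem 1 and of [3, Theorem 1] hold.*

*Proof* (i) Write $E=K^+\cap\kappa^\perp$ with $\kappa\in K$. The space $T:=\operatorname{span}E\cap\bar\lambda^\perp$ has dimension at most $n+q$. Let $t_1,\dots,t_{n+q}$ span it, and put
$$F(x):=-\kappa+\sum_{i=1}^nx_it_i+\sum_{i=n+1}^{n+q}[-1,1]\,t_i.$$
By Example 1, $\operatorname{rk}_KF\le q$. For $\lambda\in\Delta$,
$$\varphi_{\lambda\circ F}(x)=-\langle\lambda,\kappa\rangle+\sum_{i\le n}x_i\langle\lambda,t_i\rangle-\sum_{i>n}|\langle\lambda,t_i\rangle|.$$
This is nonnegative on $A=\mathbb R^n$ exactly when $\lambda\in E\cap T^\perp$, that is, when $\lambda=\bar\lambda$. The assertion follows from (7).

(ii) Let $T\subseteq\mathbb R^a\times\mathbb R^b$ be the space of vectors with coordinate sum zero. It has dimension $n+q+r$. Choose subspaces $T_F\subseteq\mathbb R^a$ and $T_G\subseteq\mathbb R^b$ of dimensions $q$ and $r$, both consisting of vectors with coordinate sum zero. Choose a linear map $(M_F,M_G):\mathbb R^n\to T$ whose range complements $T_F\times T_G$ in $T$. Let $Q_F,Q_G$ be origin-symmetric polytopes spanning $T_F,T_G$, and put
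$$F(x):=M_Fx+Q_F,\qquad G(x):=M_Gx+Q_G.$$
The ranks are at most $q$ and $r$, and $0\in A$. We have
$$\varphi_{\lambda\circ F}(x)+\varphi_{\mu\circ G}(x)=\langle M_F^\top\lambda+M_G^\top\mu,x\rangle-\sigma_{Q_F}(\lambda)-\sigma_{Q_G}(\mu).$$
This is nonnegative on $\mathbb R^n$ exactly when $(\lambda,\mu)\perp T$, that is, when all $a+b$ coordinates are equal. Such a pair with positive coordinates proves (1).

The set $C_k(G,S)$ is closed, because it is the finite union of the polyhedral cones
$$\{(M_G^\top\mu,\alpha):\mu\ge0,\ \operatorname{supp}\mu\subseteq I,\ \alpha\ge\sigma_{Q_G}(\mu)\},\qquad I\subseteq\{1,\dots,b\},\ |I|\le k.$$
Hence (6) yields $\mu\ge0$ with at most $k$ nonzero coordinates such that $\varphi_{\lambda\circ F}+\varphi_{\mu\circ G}\ge0$. Since $\lambda\ne0$, all coordinates of $(\lambda,\mu)$ are positive. Therefore $\operatorname{ord}\lambda=a$ and $k\ge b$. □

The first bound in (5) is attained in (i) when $\dim E=n+q+1$ and $\bar\lambda\in\operatorname{ri}E$. The third is attained in (ii), and so is the second when $a=q+1$.

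## 5 Application to Set-Valued Optimization via Vector Criteria

Consider the problem
$$\operatorname{Min}_KF(x)\quad\text{subject to}\quad x\in A. \tag{11}$$
A point $\bar x\in A$ is a *weakly efficient solution* of (11) if $(F(A)-\bar y)\cap-\operatorname{int}K=\emptyset$ for some $\bar y\in F(\bar x)$. The next result sharpens [3, Theorem 4].

**Theorem 3** [Characterization of weakly efficient solutions] *Under the hypotheses of Theorem 1, the following statements are equivalent for $\bar x\in A$:*

(i) *$\bar x$ is a weakly efficient solution of (11);*

(ii) *There exist $\bar y\in F(\bar x)$, $\lambda\in\Delta$ and $k$ satisfying (5) and*
$$(0,-\langle\lambda,\bar y\rangle)\in\operatorname{epi}(\varphi_{\lambda\circ F})^*+\operatorname{cl}C_k(G,S).$$

*If $C(G,S)$ is closed, the closure may be omitted.*

*Proof* Apply Theorem 1 to $F-\bar y$. This translation preserves the domain, the convexity and the rank of $F$, and it shifts $\operatorname{epi}(\varphi_{\lambda\circ F})^*$ by $(0,\langle\lambda,\bar y\rangle)$. □

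For the pointwise order we obtain a set-valued counterpart of the reductions in [10, 11]. The original family of criteria may be infinite.

**Corollary 2** *Let $T$ be a nonempty compact Hausdorff space, let $Y$ be the Banach space of continuous real functions on $T$, and let $K$ be its cone of nonnegative functions. Let $A\subseteq\mathbb R^n$ be convex, and let $F$ be $K$-convex with finite rank $q$. A point $\bar x\in A\cap\operatorname{dom}F$ is weakly efficient for (11) if and only if it is weakly efficient on $A$ for the objective $x\mapsto\{y|_I:y\in F(x)\}$, ordered by $\mathbb R^I_+$, for some nonempty $I\subseteq T$ with $|I|\le\dim A+q+1$.*

*Proof* Sufficiency is immediate. For necessity, apply Proposition 4 to $F-\bar y$ with $e\equiv1$. It gives a Radon probability measure $\lambda$ of order at most $\dim A+q+1$ with $\langle\lambda,y-\bar y\rangle\ge0$ for all $y\in F(A)$.

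Suppose that the support $I$ of $\lambda$ contains $N$ distinct points. Choose continuous functions $g_1,\dots,g_N:T\to[0,1]$ with disjoint supports, each positive at one of these points. The measures $g_i\lambda$ are linearly independent elements of $D_{K^+}(\lambda)$. Hence $|I|\le\operatorname{ord}\lambda$. The inequality above rules out $y<\bar y$ on $I$ for every $y\in F(A)$. □

In Example 2, for instance, three criteria suffice to certify any weakly efficient solution, however large $p$ is. For the Loewner order, the Barvinok–Pataki bound extends to nonsmooth set-valued data.

**Corollary 3** *Let $K$ and $S$ be cones of real positive semidefinite matrices, and let $e$ be the identity matrix. Assume the hypotheses of Theorem 1, and let $C(G,S)$ be closed. Then $\bar x\in A$ is weakly efficient for (11) if and only if there are $\bar y\in F(\bar x)$ and positive semidefinite matrices $\lambda,\mu$, of ranks $\rho_1,\rho_2$, such that*
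$$\operatorname{tr}\lambda=1,\qquad\frac{\rho_1(\rho_1+1)}2+\frac{\rho_2(\rho_2+1)}2\le n+q+r+1,$$
*and $\langle\lambda,y\rangle+\langle\mu,z\rangle\ge\langle\lambda,\bar y\rangle$ whenever $x\in\mathbb R^n$, $y\in F(x)$ and $z\in G(x)$.*

*Proof* For necessity, use Theorem 3 without the closure, add the two conjugate inequalities, and insert the formula for the order of a matrix. For sufficiency, choose $z\in G(x)\cap-S$ for each $x\in A$. This gives $\langle\lambda,y-\bar y\rangle\ge0$ on $F(A)$, which implies weak efficiency. □

## 6 Conclusions

Under the hypotheses of Theorem 1, the containment (1) has a dual certificate whose multipliers have total order at most $n+q+r+1$. The bound is attained, and it depends on the image spaces only through the ranks $q$ and $r$. The closure condition on the constraint map is exactly what is needed for the characterization to hold for all admissible objectives. For weak efficiency, the same rank estimate bounds the number of criteria needed and the ranks of semidefinite multipliers.
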